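# The Number of Steps in Philip's Farthest-Point Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inside the convex hull of the given points, Philip's quadratic programming algorithm follows a segment from simplex to simplex. At each facet it adjoins the given point that lies farthest beyond that facet. Suppose that the hull has diameter at most 1 and contains the ball of radius $\delta$ about the end of the segment. In every fixed dimension $s\ge3$ we show that the worst-case number of steps is of order $\delta^{-(s-2)}$, up to a power of $\log(1/\delta)$. The upper bound holds for any number of points and any starting simplex, provided that the walk is nondegenerate or that degeneracy is resolved lexicographically. The lower bound uses a suitably chosen start and only $O(1/\delta)$ points.

## 1. Introduction

Let $A$ be a compact set in $R^s$, let $S_0$ be an $s$-simplex with vertices in $A$, and let $c$ be an interior point of $S_0$. To represent a point $d\in\operatorname{conv}(A)$ as a convex combination, follow
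$$y(\lambda)=c+\lambda(d-c),\qquad 0\le\lambda\le1 .$$
Suppose that $y(\lambda)$ leaves $S_{k-1}$ at $\lambda_k<1$, through the facet with vertex set $K_k$. Choose $q_k\in A$ as far as possible beyond the hyperplane of $K_k$, and put $S_k=\operatorname{conv}(K_k\cup\{q_k\})$. We call this a *step* and $K_k$ a *portal*, and we say that $q_k$ *enters*. The walk is *regular* if every $y(\lambda_k)$ lies in the relative interior of $\operatorname{conv}(K_k)$.

This is the rule that PHILIP [1, section 4] uses while his moving point is inside the polyhedron. His finiteness argument counts index sets, and in his random tests the computing time grew at most about linearly with the number $N$ of points. We ask how the number of steps depends on the depth of $d$ in the hull.

Let $M_s(\delta)$ be the supremum of the number of steps over all regular walks for which $A$ has diameter at most 1 and $\operatorname{conv}(A)$ contains the ball of radius $\delta$ about $d$. We shall prove, for $s\ge3$ and small $\delta$, that
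$$c_s\,\delta^{-(s-2)}\ \le\ M_s(\delta)\ \le\ C_s\,\delta^{-(s-2)}\log^{s+1}(1/\delta), \tag{I}$$
with positive constants depending only on $s$.

The walk has other names. Taking the line as last coordinate axis, it is the simplex method with Dantzig's rule for a program with $s$ equations and one column for each point of $A$. For infinite $A$ it is the single exchange method of semi-infinite programming; see HETTICH and KORTANEK [2]. For $s=3$ it is the refinement loop of SNETHEN's collision test [3], from which we borrow the word portal.

In the plane the walk is fast: MEHLHORN and ZIEGELMANN [4] obtain a logarithmic bound for integer data. The bound of KITAHARA and MIZUNO [5] for Dantzig's rule holds in all dimensions, but depends on $N$ and on the smallest positive coordinate of a basic solution. In the slow examples of KLEE and MINTY [6] and AMENTA and ZIEGLER [7], the number of equations grows. So does the dimension in the recent examples of DISSER and MOSIS [8] for Wolfe's nearest point method. We know of no earlier determination of the exponent in (I) for any $s\ge3$.

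*Remark 1.* Our examples take at least a constant times $N^{s-2}$ steps on $N$ points. No regular walk can take more than $\binom Ns$.

*Remark 2.* The starting simplex is part of the worst case. Philip allows any starting simplex, but also recommends a particular way of finding one. We make no claim that the lower bound holds for that choice, or that the power of the logarithm in (I) is best possible.

## 2. An Outline of the Proofs

For the upper bound (section 3) we measure the angle through which $y(\lambda)$ turns around each face, for as long as that face is kept. Adding a vertex to the faces multiplies the sum of these angles by $O(1/\delta)$. While the angle around a face stays very small, the oldest of the other vertices can be replaced only logarithmically often.

For the lower bound (sections 4 to 6) we make the portal run through an almost periodic cycle in three coordinates. It resembles the cycling example of HOFFMAN [9], but gains a little in each round and lasts for about $1/\delta$ rounds. We nest $s-2$ such cycles, so that, as in [6], each round of one contains a complete run of the next. Two of the three coordinates are shared by all the cycles. Each further factor $1/\delta$ therefore costs only one dimension.

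Degenerate walks are treated in section 7.

## 3. Proof of the Upper Bound

Let $s\ge3$ and $\delta\le1/2$, and put $W=3/\delta$. The letter $C$ denotes constants depending only on $s$. We consider any finite number of steps of a regular walk, and call $y_k=y(\lambda_k)$ the *crossing points*.

**Proposition 1.** *The portals can be divided into at most $2+\log_2(1/\delta)$ groups of consecutive portals. For each group, $R^s$ can be mapped affinely onto a hyperplane of $R^{s+1}$ missing the origin, in such a way that:*

(a) *the points of $A$ become vectors of length at most 1;*

(b) *each portal $K_k$ of the group has a linear form $\ell_k$ of norm at most $W$, with $\ell_k=0$ on $K_k$ and $\ell_k\le1=\ell_k(q_k)$ on $A$;*

(c) *the angle between the first and last crossing points of the group is at most $3/W$.*

*Proof.* Let $\ell_k$ be the affine function on $R^s$ that is 0 on $K_k$ and 1 at $q_k$. It is at most 1 on $\operatorname{conv}(A)$ and positive at $d$, so its gradient has length at most $1/\delta$. Since $y(1+\delta)\in\operatorname{conv}(A)$, the slope of $\ell_k(y(\lambda))$ lies between 0 and $1/(1+\delta-\lambda_k)$.

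Form a group from the portals with $\Delta<1+\delta-\lambda_k\le2\Delta$, for each of $\Delta=\delta,2\delta,4\delta,\dots$. Let $J$ be the segment from the first to the last crossing point of a group. Each $\ell_k$ of the group varies by at most 1 along $J$. If $J$ is longer than $\delta$, contract the space in the direction of $J$ until its length is $\delta$. The diameter of $A$ does not increase, and the gradients now have length at most $\sqrt2/\delta$.

Put the origin at the first point of $J$, so that $|\ell_k(0)|\le1$, and apply $x\mapsto(x,1)/\sqrt2$. Then $\ell_k$ extends to a linear form of norm at most $\sqrt6/\delta$, and (a), (b), (c) hold. QED.

Fix one group, and renumber its portals $K_1,\dots,K_r$. We use the following notions.

1. Vertices are ordered by *age*. Those of $K_1$ come first, in any order, followed by $q_1,q_2,\dots$. A point that leaves and later returns counts as a new vertex.

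2. A *face* is a proper subset $F$ of a portal, possibly empty. The portals containing $F$ are consecutive.

3. To work *modulo $F$* is to project orthogonally along the linear span of $F$. This does not increase lengths, and it preserves the values of the forms that vanish on $F$.

4. If $F\subset K_k\cap K_{k+1}$, let $\theta_k(F)$ be the angle between $y_k$ and $y_{k+1}$ modulo $F$. Put
$$\Theta(F)=\sum_k\theta_k(F),\qquad \Sigma_j=\sum_{|F|=j}\Theta(F).$$

By regularity, $y(\lambda)$ avoids the span of $F$ as long as the current simplex has the elements of $F$ among its vertices. Its projection moves on a straight line. The angles $\theta_k(F)$ therefore add up to the angle between the end points, and $\Theta(F)<\pi$.

**Proposition 2.** *We have $\Sigma_j\le CW^{j-1}$ for $0\le j\le s-1$.*

*Proof.* For $j=0$ this is (c). Let $j\ge1$. The faces contained in $K_1$ contribute at most $2^s\pi$.

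Write any other face as $F=F'\cup\{q_k\}$, where $q_k$ is its youngest vertex. Then $F$ lies in portals $K_{k+1},\dots,K_m$, and $F'$ also lies in $K_k$. Let $e,e'$ be the unit vectors in the directions of $y_k,y_m$ modulo $F'$. Then
$$|e-e'|\le\theta:=\theta_k(F')+\dots+\theta_{m-1}(F').$$
Since $\ell_k(e)=0$ and $\ell_k(q_k)=1$, the angle between $e$ and $q_k$ modulo $F'$ has sine at least $1/W$. Thus $e$ has length at least $1/W$ modulo $F$.

If $W\theta<1$, the angle between $e$ and $e'$ modulo $F$ is consequently at most $\arcsin(W\theta)$. In every case we get $\Theta(F)\le\pi W\theta$.

A term $\theta_i(F')$ is used for at most $s$ faces $F$, because the added vertex belongs to $K_{i+1}$. Hence $\Sigma_j\le2^s\pi+\pi sW\Sigma_{j-1}$. QED.

**Proposition 3.** *Let $|F|=s-n$ with $n\ge2$. Consider consecutive portals in each of which $F$ is the set of the $s-n$ oldest vertices. Suppose that their crossing points turn through at most $\frac14(3W)^{1-n}$ modulo $F$. Then at most $n+1+\log_4W$ vertices occur as the oldest vertex outside $F$.*

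*Proof.* Work modulo $F$, and put $\|x\|=\max|\ell_k(x)|$, the maximum being taken over the portals considered. Let $e$ be the unit vector in the direction of any of their crossing points. Since each $\ell_k$ vanishes at its own crossing point,
$$\|e\|\le\varepsilon:=\tfrac1{12}(3W)^{2-n}.$$

At most $n$ of the vertices to be counted belong to the first portal. Consider a portal reached after all of these have left. Let $p_1,\dots,p_n$ be its vertices outside $F$, from oldest to youngest. Each entered at one of the portals considered, so $1\le\|p_i\|\le W$.

Write the unit vector of this portal as $e=\sum\mu_ip_i$ with $\mu_i>0$, and put $\nu_i=\mu_i+\dots+\mu_n$ and $\nu_{n+1}=0$. The form by which $p_i$ entered is 1 at $p_i$ and vanishes at the older vertices. Applying it to $e$ gives $\mu_i\le\varepsilon+W\nu_{i+1}$. By downward induction,
$$\nu_i\le\varepsilon(3W)^{n-i}.$$
Thus $\nu_2\le1/12$ and $W\nu_3\le1/36$. Also $\nu_1\ge|e|=1$, so $\mu_1\ge11/12$. It follows that
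$$\tfrac{11}{12}\|p_1\|\le\|e\|+\mu_2\|p_2\|+W\nu_3\le\tfrac7{36}\|p_2\|,$$
and hence $\|p_2\|\ge4\|p_1\|$. When $p_1$ leaves, $p_2$ becomes the oldest vertex outside $F$. This can happen at most $\log_4W$ times. QED.

The case $n=1$ is Newton's method. We use the product argument known from the work of RADZIK [10].

**Proposition 4.** *A face with $s-1$ vertices lies in at most $4+2\log_2W$ portals.*

*Proof.* Modulo the face we are in a plane. Let $p_0,\dots,p_m$ be the remaining vertices of the successive portals; we may assume $m\ge3$. They have the directions of the crossing points, so they turn in one sense through less than $\pi$. Orient the determinant $[\,,]$ accordingly, and put
$$D_i=[p_{i-1},p_i],\qquad u_i=[p_0,p_i]/|p_0| .$$
The form by which $p_i$ entered is $[p_{i-1},\cdot\,]/D_i$. By (b), $[p_{i-1},p_{i+1}]\le D_i$. The identity $D_{i+1}p_{i-1}+D_ip_{i+1}=[p_{i-1},p_{i+1}]\,p_i$ now gives
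$$D_{i+1}u_{i-1}+D_iu_{i+1}\le D_iu_i\qquad(1\le i<m).$$
Hence $u_1\ge u_2\ge\cdots$, and $D_{i+1}/D_i+u_{i+1}/u_i\le1$ for $i\ge2$. From $i=2$ on, the product $D_iu_i$ therefore decreases by a factor of at least 4 at each step.

By (a) and (b), $|p_i|\ge1/W$ for $i\ge1$, and each angle between successive vectors has sine at least $1/W$. Since the total angle is less than $\pi$, the angle between $p_0$ and $p_i$ also has sine at least $1/W$ when $0<i<m$. So $W^{-4}\le D_iu_i\le1$ for $2\le i<m$, which gives $4^{m-3}\le W^4$. QED.

**Theorem 1.** *For $s\ge3$ and $\delta\le1/2$ we have $M_s(\delta)\le C_s\delta^{-(s-2)}\log^{s+1}(1/\delta)$.*

*Proof.* In one group, let $R_j$ be the number of maximal runs of consecutive portals having the same $j$ oldest vertices. Then $R_0=1$ and $R_s=r$.

Let $j\le s-2$. A run belonging to the face $F$ can be cut into at most $1+4(3W)^{s-j-1}\Theta(F)$ pieces to which Proposition 3 applies. Different runs belong to different faces. By Proposition 2,
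$$R_{j+1}\le C\,(R_j+W^{s-j-1}\Sigma_j)\log W\le C\,(R_j+W^{s-2})\log W .$$
Proposition 4 gives $R_s\le CR_{s-1}\log W$. Hence $r\le CW^{s-2}\log^sW$, and it remains to add over the groups. QED.

## 4. The Geometry of a Slow Walk

Our line will be the diagonal $\{h\mathbf 1\}$, where $\mathbf 1=(1,\dots,1)$, traversed with increasing $h$. A hyperplane that crosses it at $h\mathbf 1$ has a unique equation $(x,z)=h$ with $z_1+\dots+z_s=1$.

We identify a point $a\in R^s$ with the function $(a,z)-h$ on the space of these pairs $(z,h)$. Every affine function on this space in which $h$ has coefficient $-1$ represents exactly one point. We shall define the points of $A$ by their functions.

Call a set $K$ of $s$ points *admissible* if the linear parts of its functions are independent and some combination of the functions with positive coefficients equals $\text{const}-h$. The diagonal then crosses $\operatorname{conv}(K)$ in its relative interior. The common zero $(z,h)$ of the functions describes the hyperplane through $K$, and we call it the *position* of $K$.

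The point that enters at $K$ is one whose function is largest at this position. If exchanging it for a member of $K$ gives another admissible set, that set is the next portal, because a line through the interior of a simplex meets the boundary only twice.

We use three parameters, chosen in this order: a large constant $\Lambda$ depending on $s$, an arbitrarily large $W$, and a sufficiently small $\eta>0$. Constants in $O(\cdot)$ depend only on $s$, and in particular not on $\Lambda$. Put
$$L=s-2,\qquad \tau=\Lambda/W,\qquad \gamma_i=1000^i,$$
$$h_1=h,\qquad h_i=h+\tfrac12Wz_{i-1}\quad(2\le i\le L+1).$$
The quantity $h_i$ will record the progress of the $i$-th cycle, which we call *level $i$*. The set $A$ consists of the following points.

1. The *walls* $w_r=-h-Wz_r$, for $1\le r\le s$.

2. The *stops*, for $2\le i\le L+1$,
$$f_i=2.8\gamma_i-h-\tfrac1{20}Wz_{i-1}=2.8\gamma_i-0.9h-0.1h_i .$$

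3. The *lifts* and *guides* of each level $i=1,\dots,L$. At level $i$ we write
$$(x_0,x_1,x_2)=(z_i,z_{s-1},z_s),\qquad (v_0,v_1,v_2)=(f_{i+1},w_{s-1},w_s),$$
with the index $j$ of $x_j$ and $v_j$ taken modulo 3. For each $j$, and each multiple $t$ of $1/W$ in $[0,\frac14]$, the lift and the guide are
$$E^i_j(t)=t+\tau-h_i+\sigma(t)x_j+\eta^{s-i}\psi^i_j,$$
$$G^i_j(t)=6\gamma_i-\tfrac12t^2-(\tfrac12-t)h_i+(\tfrac12+t)v_j-\beta(t)x_{j-1}.$$
Here
$$\sigma(t)=\kappa_j\gamma_i+4\log(1-t/3),\qquad \kappa_1=4,\quad\kappa_0=\kappa_2=5,$$
$$\beta(t)=\frac{24\gamma_i-2t+2t^2}{1+t},\qquad \psi^i_j=W^2(z_{i+1}+\dots+z_L)-x_{j+1}.$$
Note that $3\gamma_i\le\sigma\le5\gamma_i$ and $19\gamma_i\le\beta\le24\gamma_i$.

4. The vertices of the cube $[-1,1]^s$. These never enter, and serve only to give $d$ its depth.

In each function $h$ has coefficient $-1$. There are $O(W)$ points, and their coordinates are $O(W)$.

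For $1\le k\le L$, a *configuration of type $(k,j)$* consists of the following $s$ points, in the notation of level $k$:

(A) lifts $E^1_0(t_1),\dots,E^{k-1}_0(t_{k-1}),E^k_j(t_k)$, and one wall or stop involving the coordinate $x_j$;

(B) the stops $f_{k+2},\dots,f_{L+1}$;

(C) one further point, which is $v_{j-1}$, a guide $G^k_j$ or a lift $E^k_{j+1}$. If $j=0$ and $k<L$, it may also be a guide $G^{k+1}_0$ or a lift $E^{k+1}_1$.

**Proposition 5.** *The linear parts of a configuration are independent for $\eta=0$. For small $\eta>0$, every configuration is admissible.*

*Proof.* First let $\eta=0$. Each of $z_1,\dots,z_{k-1},x_j$ occurs in exactly two successive functions of (A), with opposite signs. A positive combination of (A) therefore equals $\text{const}-h$, and the linear parts of (A) span the same space as $h,z_1,\dots,z_{k-1},x_j$.

The quotient by this space has the basis $x_{j+1},z_{k+1},\dots,z_L$, and in it
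$$-x_{j-1}=x_{j+1}+z_{k+1}+\dots+z_L .$$
The members of (B) become positive multiples of $-z_{k+1},\dots,-z_L$. Each choice in (C) becomes a positive multiple of a form $g=x_{j+1}+\sum_{k<l\le L}\alpha_lz_l$ with $\alpha_l=O(W)$. This proves independence. Moreover,
$$-\psi^k_j=g+\sum_{k<l\le L}(W^2+\alpha_l)(-z_l).$$
So when $-\psi^k_j$ is expanded in the linear parts of the configuration, the coefficients of (B) and (C) are positive.

Now let $\eta>0$. The same combination of (A) equals $\text{const}-h+\mu\eta^{s-k}\psi$, where $\mu>0$ is fixed and $\psi\to\psi^k_j$ as $\eta\to0$. By continuity, the expansion of $-\psi$ has positive coefficients on (B) and (C), and its coefficients on (A) stay bounded. Adding $\mu\eta^{s-k}$ times this expansion gives $\text{const}-h$ with all coefficients positive. There are only finitely many configurations, so one $\eta$ serves for all. QED.

For small $\eta$, a point that is largest at the position of a configuration is also among the largest for $\eta=0$. From now on we therefore compute positions and values with $\eta=0$, and allow ties to be broken arbitrarily.

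**Proposition 6.** *At the position of a configuration of type $(k,j)$, the numbers $h,z_1,\dots,z_{k-1},x_j$ depend only on (A). We have*
$$h_l=t_l+\tau+O(1/W)\qquad(l\le k),$$
*and every coordinate of $z$ other than $x_{j-1}$ and $x_{j+1}$ is $O(1/W)$.*

*Proof.* The first assertion was seen above. The equations (A) read
$$h_l=t_l+\tau+2\sigma(t_l)(h_{l+1}-h)/W\quad(l<k),\qquad h_k=t_k+\tau+\sigma(t_k)x_j,$$
where each $\sigma$ is that of the lift concerned, and $Wx_j$ equals $-h$ or $56\gamma_{k+1}-20h$. Hence
$$\max_{l\le k}|h_l-t_l-\tau|=O(1/W)\bigl(1+\max_{l\le k}|h_l|\bigr).$$
This gives the estimate for $h_l$, and then those for $z_1,\dots,z_{k-1},x_j$. The equations (B) give the rest. QED.

## 5. The Algebra of the Slow Walk

Two estimates dispose of most of the points that might enter.

**Proposition 7.** *Let $1\le i\le L+1$. Suppose that at some position*
$$0\le h_l\le\tfrac14\qquad(l\le i), \tag{1}$$
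*that $f_l\le0$ for $l>i$, and that $w_{s-1},w_s\le0$. Then every point other than $f_i$ and the lifts and guides of level $i$ has value at most $2.2\gamma_i$.*

*Proof.* The hypotheses give $z_r\ge-O(1/W)$ for all $r$, and hence $z_r\le1+O(1/W)$. For $l>i$ they give $h_l\ge27\gamma_l$, which makes the lifts and guides of level $l$ negative.

For $l\le L$ we have $w_l=h-2h_{l+1}\le\frac14$. The vertices of the cube have value at most 2. For $l\le i$ we have $f_l\le2.8\gamma_l$. Finally, a lift or guide of a level $l<i$ has value at most
$$6\gamma_l+\tfrac34\cdot2.8\gamma_{l+1}+1\le2.2\gamma_i .$$
QED.

**Proposition 8.** *Suppose that $0\le h\le\frac14$, that $z_r=-V/W$, and that all other coordinates of $z$ lie between $-O(1/W)$ and 2. If $V$ exceeds a suitable constant depending only on $s$, then $w_r$ is the unique largest point.*

*Proof.* In each of our functions the constant term is $O(1)$, and the coefficients of the coordinates of $z$ lie between $-W$ and $O(1)$. Except in $w_r$, the coefficient of $z_r$ is at least $-\frac34W$. So the other values are at most $\frac34V+O(1)$, whereas $w_r\ge V-\frac14$. QED.

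A *state of level $i$* consists of lifts $E^1_0,\dots,E^{i-1}_0$, the stops $f_{i+2},\dots,f_{L+1}$, and one of the following triples of level $i$:
$$\mathrm I_j=(E_j,v_j,v_{j-1}),\qquad \mathrm{II}_j=(E_j,v_j,G_j),\qquad \mathrm{III}_j=(E_j,v_j,E_{j+1}).$$
These states are configurations of type $(i,j)$.

For $i\ge2$ and $j=0$ we also allow $w_{i-1}$ in the place of $E_0$. Such a state is called *fresh*, and it has $h_i=h/2$. For $i\ge2$ we further allow the triple $\mathrm{IV}=(f_i,v_0,G_0)$. The fresh states and the state IV are configurations of type $(i-1,0)$.

**Proposition 9.** *Suppose that the walk is in a state $\mathrm I_j$ of level $i$, possibly fresh, and that (1) holds. It then continues as follows.*

1. *It passes to $\mathrm{II}_j$.*
2. *It passes to $\mathrm{III}_j$, and the new lift has parameter $h_i+O(1/W)$. There is one exception. If $i\ge2$, $j=0$ and $h_i>0.19$, the walk may pass to $\mathrm{IV}$ instead, and it does so if $h_i\ge0.21$.*
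3. *From $\mathrm{III}_0$ it passes to $\mathrm I_1$, and from $\mathrm{III}_1$ to $\mathrm I_2$. From $\mathrm{III}_2$ it passes to the fresh state $\mathrm I_0$ of level $i+1$ if $i<L$, and in two steps to $\mathrm I_0$ of level $L$ if $i=L$.*
4. *From $\mathrm{IV}$ it passes to $\mathrm I_0$ of level $i-1$.*

*Proof.* All the sets that occur are configurations, so by Proposition 5 we need only identify the entering points. By Proposition 6, the numbers $h_1,\dots,h_i$ are the same in $\mathrm I_j$, $\mathrm{II}_j$ and $\mathrm{III}_j$. In these states all coordinates except $x_{j-1}$ and $x_{j+1}$ are $O(1/W)$. If $i\ge2$, the value of $f_i$ there is within 1 of $2.8\gamma_i$.

*State $\mathrm I_j$.* Here $x_{j-1}=O(1/W)$ and $x_{j+1}=1+O(1/W)$, and Proposition 7 applies. The lifts of level $i$ have value at most $5\gamma_i+1$. The guides $G_{j+1}$ are negative because $v_{j+1}$ is of order $-W$. The guides $G_{j-1}$ are negative because of their term $-\beta x_{j+1}$. Since $v_j=0$,
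$$G_j(t)=6\gamma_i-\tfrac12h_i+\tfrac12h_i^2-\tfrac12(t-h_i)^2-\beta(t)x_{j-1}\ge6\gamma_i-1 .$$
So a guide $G_j(t)$ enters. The last term has derivative $O(1/W)$ in $t$. Comparison with the grid value nearest to $h_i$ therefore shows that $t=h_i+O(1/W)$.

*State $\mathrm{II}_j$.* The equation $G_j(t)=0$ and the definition of $\beta$ give
$$x_{j-1}=\frac{1+h_i}4+O(1/W),\qquad x_{j+1}=\frac{3-h_i}4+O(1/W).$$
In particular $0.24\le x_{j-1}\le0.32$, and Proposition 7 applies again.

The guides $G_{j\pm1}$ are negative, since $v_{j\pm1}$ are of order $-W$. The guides $G_j$ have value at most $6\gamma_i-0.24\cdot19\gamma_i<2\gamma_i$. The lifts $E_j$ and $E_{j-1}$ also have values below $2\gamma_i$.

The value of $E_{j+1}(t)$ is concave in $t$, with derivative $1-4x_{j+1}/(3-t)$. Its maximum on the grid is thus attained at $t=h_i+O(1/W)$, and it is within 1 of
$$\tfrac14\kappa_{j+1}(3-h_i)\gamma_i .$$
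For $j=1,2$ this exceeds $3.4\gamma_i$, so the lift enters. For $j=0$ it equals $(3-h_i)\gamma_i\ge2.75\gamma_i$, and the only competitor is $f_i$, which exists only for $i\ge2$. The lift is larger if $h_i\le0.19$, and $f_i$ is larger if $h_i\ge0.21$.

*State $\mathrm{III}_j$.* The equation of the new lift gives $\sigma(t)x_{j+1}=-\tau+O(1/W)$. So $x_{j+1}=-V/W$ with
$$V\ge(\Lambda-O(1))/(5\gamma_L),$$
while $x_{j-1}$ is close to 1. For large $\Lambda$, Proposition 8 shows that the wall involving $x_{j+1}$ enters. It replaces the first member of the triple.

For $j=0,1$ the result is $\mathrm I_{j+1}$. For $j=2$ the triple becomes $(E_0,w_i,w_s)$. If $i<L$, this is the fresh state $\mathrm I_0$ of level $i+1$. If $i=L$, then $h_{L+1}=h/2$, and Proposition 7 with the index $L+1$ shows that $f_{L+1}$ enters. It replaces $w_L$, and we obtain $\mathrm I_0$ of level $L$.

*State $\mathrm{IV}$.* Now $h_i=28\gamma_i-9h$ and $v_0=0$. The equation of the guide reads
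$$\beta(t)x_2=6\gamma_i-\tfrac12t^2-(\tfrac12-t)h_i ,$$
so $-\frac12\le x_2\le-\frac1{40}$. By Propositions 6 and 8, $w_s$ enters. It replaces the guide, and the result is $\mathrm I_0$ of level $i-1$. QED.

## 6. The Starting Point and the Count

**Theorem 2.** *For every $s\ge3$ and all sufficiently small $\delta$, we have $M_s(\delta)\ge c_s\delta^{-(s-2)}$. This many steps occur for a set of $O(1/\delta)$ points with suitable $S_0$, $c$ and $d$, however ties between farthest points are broken.*

*Proof.* Begin in the state $\mathrm I_0$ of level 1 with the lift $E^1_0(0)$, and follow the walk until $h\ge0.2$. A *visit* to a level $i\ge2$ is the part of the walk from a fresh state $\mathrm I_0$ of that level to the return to level $i-1$. A *round* of a level is the part between two successive states $\mathrm I_0$ of that level, within one visit if $i\ge2$.

As long as (1) holds, Propositions 6 and 9 describe the behaviour of $h_i$. Each new lift of level $i$, on taking its place in (A), raises $h_i$ by $\tau+O(1/W)$. While it remains there, $h_i$ varies by only $O(1/W)$, even during a whole visit to level $i+1$. For large $\Lambda$, each round therefore raises $h_i$ by between $\tau$ and $6\tau$.

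At level 1 we have $0<h\le0.2+2\tau$. A visit to a level $i\ge2$ begins with $0<h_i=h/2\le0.11$. By part 2 of Proposition 9, $h_i$ stays below $0.21+6\tau<\frac14$ until the state IV is reached. By induction on the steps, (1) thus holds whenever it is needed. By downward induction on the level, every visit is finite.

A visit cannot end before $h_i>0.19$, so every complete visit has at least $1/(100\tau)$ rounds. Level 1 also completes at least this many. Each round of a level $i<L$ contains a complete visit to level $i+1$. The number of portals is therefore at least
$$(100\tau)^{-L}=\bigl(W/(100\Lambda)\bigr)^{s-2}.$$

Take for $S_0$ the simplex spanned by the first two portals. Choose $c$ on the diagonal between these two, and $d$ on the diagonal between the last two. This walk is regular by Proposition 5, and it crosses all but two of the portals.

We have $d=h\mathbf 1$ with $0\le h\le\frac14$, so the cube contains the ball of radius $\frac34$ about $d$. The set $A$ has $O(W)$ points and diameter $O(W)$. Scale it to diameter 1, and take for $W$ a sufficiently small constant multiple of $1/\delta$. QED.

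Theorems 1 and 2 together give (I).

## 7. Degeneracy

If the segment meets a face of dimension less than $s-1$, the facet through which it leaves need not be determined. One of Philip's remedies is to displace the starting point. We use the lexicographic form of this idea: translate the whole segment by $(\varepsilon,\varepsilon^2,\dots,\varepsilon^s)$, and at each step make the choice that is correct for all sufficiently small $\varepsilon>0$.

The translations that make the line meet a given flat of dimension at most $s-2$ lie in a hyperplane. Only finitely many $\varepsilon$ give such a translation. Any finite part of the lexicographic walk is therefore part of a regular walk for a slightly translated segment, whose end point has depth at least $\delta/2$.

Consequently, for every compact $A$ satisfying our assumptions on diameter and depth, and for every starting simplex, the lexicographic walk ends after at most $M_s(\delta/2)$ steps. Its last simplex contains the translated end point for all small $\varepsilon$, and so it contains $d$.
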